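\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}

\title{Reversals in Correlated Verifier Cascades:\\
A Square-Root Law, an Elliptic Constant, and the Price in Yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-sided cascade model of \citet{han2026}, adding verification gates can first raise reliability and then lower it. With Beta latents the curve turns at most once, and with power-law tails it converges. We determine how far the one-turn picture can fail at finite depth. Call a passage of the reliability across a fixed band $[r_-,r_+]$ a \emph{reversal}. (i) Among verifiers with given mean accept rates $\bar\alpha\le\bar\beta$, the largest number of reversals within $K$ gates is $(1+o(1))\sqrt{K\ln(1/\bar\beta)/\kappa}$. The constant $\kappa$ is the Gr\"otzsch modulus of the ratio of the odds at the two edges of the band. (ii) The same law holds, with an explicit replacement for $\bar\beta$, when the whole distribution of $R$ repeated verdicts and both tail exponents are prescribed. (iii) Reversals are paid for in yield, the fraction of candidates that pass. For $\ln K\ll n\ll K$, the best yield compatible with $n$ reversals is $\exp(-(\kappa+o(1))n^2/\ln(K/n))$. (iv) Reversals can occur along a prescribed infinite sequence of depths if and only if the reciprocals of its gaps are summable. The upper bounds hold for arbitrary latent laws. Their sharp constant comes from counting zeros of a Laplace transform and averaging against an equilibrium measure, and explicit interleaved latent laws attain it.
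\end{abstract}

\section{Introduction}\label{sec:intro}

A verifier cascade releases an answer only after $k$ checks have all accepted it. When the checks are independent given correctness, the log-odds $\ell_k$ that a released answer is correct are linear in $k$ \citep{aksu2026}. \citet{han2026} lets the acceptance probability vary across instances, with law $G$ on wrong answers and law $H$ on correct ones, and obtains
\begin{equation}\label{eq:han}
\ell_k=\ell_0+\ln\E_{\beta\sim H}[\beta^k]-\ln\E_{\alpha\sim G}[\alpha^k].
\end{equation}
That paper proves two results on the shape of this curve. If $G$ and $H$ have power-law tails at $1$, the reliability tends to $1$, to a plateau, or to $0$ (the trichotomy, Thm.~4.1 there). If both are Beta laws, the increments of $\ell_k$ change sign at most once (Prop.~4.3 there). The second result suggests a way to choose the depth: add gates until reliability begins to fall.

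This note asks what remains of the one-turn picture without the Beta assumption. We count only changes of a fixed size, such as passages between reliability at least $90\%$ and at most $10\%$, and we find their largest possible number. The results are as follows.

\begin{enumerate}\itemsep2pt
\item \textbf{A sharp curvature inequality} (\S\ref{sec:upper}). Producing $n$ reversals within $T$ gates forces the slope of a smoothed log-yield to change by at least $(\kappa-o(1))n^2/T$, however the reversals are spaced. Concavity gives the order of this bound, and analyticity gives the constant.
\item \textbf{A matching construction} (\S\ref{sec:comb}). Two interleaved families of atoms with Gaussian weights attain the same constant $\kappa$.
\item \textbf{The square-root law} (\S\ref{sec:sqrt}). Among all verifiers with the same $R$-verdict statistics, the largest number of reversals up to depth $K$ is asymptotic to $\sqrt{K\ln(1/\xi)/\kappa}$, where $\xi\in(0,1)$ is determined by those statistics. This is attained in every regime of the trichotomy.
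\item \textbf{Schedules and their price} (\S\ref{sec:yield}). We characterize the infinite sequences of depths along which reliability can alternate. We determine the log-yield that any finite schedule costs up to constants, and the asymptotically exact cost of the cheapest schedule when $\ln K\ll n\ll K$ or $n=K-1$.
\end{enumerate}

Thus a perfect Beta fit at low order, even with the right tail exponents, is compatible with order $\sqrt K$ large reversals. A lower bound on the yield limits them much more strongly, and the yield can be measured without labels.

\section{Setup}\label{sec:setup}

\paragraph{Reliability and yield.}
We use the two-sided model of \citet[\S4]{han2026}.

\begin{assumption}[Latent accept rates]\label{ass:model}
A candidate is correct with probability $p_0\in(0,1)$. Its accept rate is drawn from $H$ if it is correct and from $G$ otherwise. Both are laws on $[0,1]$, with means $\bar\beta,\bar\alpha>0$. Given the accept rate, verdicts are i.i.d.\ Bernoulli.
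\end{assumption}

For $\operatorname{Re}z>0$ define the holomorphic functions
\[
A(z)=p_0\int_{(0,1]}\theta^z\,dH(\theta),\qquad
B(z)=(1-p_0)\int_{(0,1]}\theta^z\,dG(\theta).
\]
At depth $k\ge1$ the \emph{yield} is $Y_k=A(k)+B(k)$ and the \emph{reliability} is $r_k=A(k)/Y_k$. The function $\ell(x)=\ln(A(x)/B(x))$ interpolates \eqref{eq:han}. On $(0,\infty)$, the logarithm of $A$, of $B$, or of any positive combination of them is nonincreasing, and it is convex by H\"older's inequality.

\paragraph{Reversals.}
Fix $0<r_-<r_+<1$ and put
\[
c_\pm=\ln\frac{r_\pm}{1-r_\pm},\qquad h=c_+-c_-,\qquad c_*=\frac{c_++c_-}{2}.
\]
A depth $k$ is \emph{high} if $r_k\ge r_+$ and \emph{low} if $r_k\le r_-$. A \emph{chain of $n$ reversals} is a list of positive integers $k_0<\dots<k_n$ that are alternately high and low, starting on either side. Its gaps are $t_j=k_j-k_{j-1}$. Let $N(I)$ be the largest number of reversals in a chain contained in the interval $I$ (zero if there is no chain), and let $N_K=N([1,K])$. Beta pairs have $N_K\le2$.

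If $I$ is cut into consecutive closed intervals $I_1,\dots,I_W$, each cut lies strictly inside at most one gap of a chain. Hence
\begin{equation}\label{eq:cut}
N(I)\le W-1+\sum_{i=1}^W N(I_i).
\end{equation}
Throughout, $C$ denotes constants that depend only on $p_0$ and $r_\pm$.

\paragraph{The constant.}
The Gr\"otzsch modulus is the decreasing bijection $\mu:(0,1)\to(0,\infty)$ given by
\[
\mu(x)=\frac\pi2\,\frac{\AGM(1,\sqrt{1-x^2})}{\AGM(1,x)},
\]
where $\AGM$ is the arithmetic--geometric mean. Equivalently, it is $\pi/2$ times a ratio of complete elliptic integrals. We use three classical facts (\citealp[Ch.~5]{avv1997}; \citealp[Ch.~21]{ww1927}).
\begin{enumerate}\itemsep1pt
\item[(F1)] The unit disc minus $[0,x]$ is conformally equivalent to the annulus $e^{-\mu(x)}<|\zeta|<1$.
\item[(F2)] $\mu(x)\,\mu\big(\frac{1-x}{1+x}\big)=\pi^2/2$.
\item[(F3)] If $\lambda=\mu(x)$, then $\sqrt x=\sum_{i\text{ odd}}e^{-\lambda i^2/2}\big/\sum_{i\text{ even}}e^{-\lambda i^2/2}$, with sums over $i\in\mathbb Z$.
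\end{enumerate}
Our constant is
\[
\kappa=\mu(e^{-h})=\mu\!\left(\frac{r_-(1-r_+)}{r_+(1-r_-)}\right).
\]
Since $\mu(x)=\ln(4/x)+o(1)$ as $x\to0$, wide bands have $\kappa=h+\ln4+o(1)$, and narrow bands have $\kappa\sim\pi^2/(2\ln(8/h))$.

\section{Upper bounds: concavity, then analyticity}\label{sec:upper}

A reversal passes through every log-odds level $c\in(c_-,c_+)$. We bound the number of passages through each level and average the bounds with the following measure.

\begin{lemma}[Equilibrium measure of the band]\label{lem:omega}
There is an atomless probability measure $\omega$ on $[c_-,c_+]$ such that, for all $v\in\mathbb R$,
\[
\int\ln\coth\frac{|v-c|}{2}\,d\omega(c)\le V:=\frac{\pi^2}{2\kappa}.
\]
\end{lemma}

\begin{proof}
Let $x=\tanh(h/2)$, so that $\mu(x)=V$ by (F2). Let $\zeta$ be the map in (F1), with the unit circle going to the outer circle. The function $-\ln|\zeta|$, extended by its supremum $V$ on the slit $[0,x]$, is continuous and superharmonic in the disc. It is harmonic off the slit, vanishes on the circle, and has flux $2\pi$. By the Riesz decomposition it equals $\int\ln|(1-uw)/(w-u)|\,d\omega'(u)$ at the point $w$, for a probability measure $\omega'$ on $[0,x]$. This potential is bounded by $V$, so $\omega'$ has no atoms. Substitute $u=\tanh\frac{c-c_-}{2}$ and $w=\tanh\frac{v-c_-}{2}$, which gives $|(1-uw)/(w-u)|=\coth(|v-c|/2)$.
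\end{proof}

For $x>0$ and compact intervals $I\subset(0,\infty)$, define
\[
\varphi_c(x)=\ln\big(A(x)+e^cB(x)\big),\qquad
\Phi=\int\varphi_c\,d\omega(c),\qquad
E(I)=|I|\int_I\Phi''.
\]
The function $\Phi$ is the smoothed log-yield of the introduction. It is smooth, convex and nonincreasing. Since $\varphi_c(0+)\le\max(0,c)$ and $\varphi_c(K)\ge\min(0,c)+\ln Y_K$,
\begin{equation}\label{eq:budget}
K|\Phi'(K)|+\int_0^Kx\,\Phi''(x)\,dx=\Phi(0+)-\Phi(K)\le\ln\frac1{Y_K}+C.
\end{equation}

\begin{lemma}[What concavity gives]\label{lem:crude}
Let $\gamma=\ln\frac{2}{1+e^{-h}}$. For a chain $k_0<\dots<k_n$ with $n\ge1$, put $d_j=(\Phi(k_{j-1})-\Phi(k_j))/t_j$. Then
\[
d_j-d_{j+1}\ge\gamma\Big(\frac1{t_j}+\frac1{t_{j+1}}\Big)\quad(1\le j<n),
\qquad d_n\ge\frac{\gamma}{t_n}.
\]
Consequently $N(I)\le1+\sqrt{E(I)/\gamma}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the logistic function and fix $c\in[c_-,c_+]$. Then $\ln A=\varphi_c+g$ with $g=\ln\sigma(\ell-c)$. The value of $g$ at a high depth exceeds its value at a low depth by at least
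\[
\ln\sigma(c_+-c)-\ln\sigma(c_--c)\ge\ln\sigma(h)-\ln\sigma(0)=\gamma,
\]
because $\ln\sigma$ is concave. Suppose $k_j$ is high. The chord slope of $\ln A$ on $[k_{j-1},k_j]$ is at most its chord slope on $[k_j,k_{j+1}]$ if $j<n$, and at most $0$ if $j=n$. These give the claimed inequalities with $\varphi_c$ in place of $\Phi$. If $k_j$ is low, argue in the same way from $c+\ln B=\varphi_c+\ln\sigma(c-\ell)$. Now average over $c$.

For a chain in $I$ with $n\ge2$, summing gives $\int_I\Phi''\ge d_1-d_n\ge\gamma\sum_j1/t_j\ge\gamma n^2/|I|$.
\end{proof}

For narrow bands $\gamma\sim h/2$, whereas $\kappa$ tends to zero only logarithmically. The next theorem replaces $\gamma$ by $\kappa$.

\begin{theorem}[Curvature inequality]\label{thm:window}
For all $G,H$ and every compact interval $I\subset(0,\infty)$,
\[
N(I)\le\sqrt{E(I)/\kappa}+C\,(1+E(I))^{1/3}.
\]
\end{theorem}

\begin{proof}
Write $T=|I|$, $S=\int_I\Phi''$, $E=TS$ and $s=(27+E)^{-1/3}$. Cut $I$ into two end pieces of length $sT$ and a middle piece $I'$, and let $n'=N(I')$. By \eqref{eq:cut} and Lemma~\ref{lem:crude},
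\begin{equation}\label{eq:ends}
N(I)\le n'+4+2\sqrt{sE/\gamma}.
\end{equation}
It remains to bound $n'$, and we may assume $n'\ge1$.

\emph{Zeros.} Fix $c\in(c_-,c_+)$ and let $f=A-e^cB$. This function is holomorphic on $\operatorname{Re}z>0$, is not identically zero, and has at least $n'$ zeros in $I'$. Put $u(x+iy)=\ln|f(x+iy)|-\varphi_c(x)$. Because $|\theta^{x+iy}|=\theta^x$, we have $u\le0$ on the whole half-plane. On the real axis,
\[
-u(x)=\ln\coth\frac{|\ell(x)-c|}{2}.
\]

\emph{A test function.} Let $\tau=\pi/(2sT)$ and $a>0$. Define $\psi(x+iy)=\chi(x)q(y)$, where
\[
\chi(x)=\sin\big(\tau\min\{\operatorname{dist}(x,\mathbb R\setminus I),\,sT\}\big),
\qquad
q(y)=\frac{\sinh\big(\tau(a-|y|)_+\big)}{\tau}.
\]
Then $0\le\chi\le1$, $\chi=1$ on $I'$, and $\psi\ge0$ is supported in $I\times[-a,a]$. As a distribution, $\chi''+\tau^2\chi$ is a nonnegative measure: it has density $\tau^2$ on $I'$ and an atom of mass $\tau$ at each end of $I$. Also $q''=\tau^2q+\delta_a+\delta_{-a}-2\cosh(\tau a)\delta_0$. Therefore
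\begin{equation}\label{eq:laplacian}
\Delta\psi=(\chi''+\tau^2\chi)\otimes q+\chi\otimes(\delta_a+\delta_{-a})-2\cosh(\tau a)\,\chi\otimes\delta_0,
\end{equation}
and only the last term is negative.

\emph{Green's identity.} Counting zeros with multiplicity,
\[
2\pi\sum_{f(z)=0}\psi(z)=\int\ln|f|\,d(\Delta\psi)=\int u\,d(\Delta\psi)+\iint\psi\,\varphi_c''\,dx\,dy.
\]
To justify the first equality, mollify $\psi$ radially and move the mollifier onto $\ln|f|$. The mollified functions decrease to $\ln|f|$. This limit is $|\Delta\psi|$-integrable, because $\Delta\psi$ consists of bounded densities on a rectangle and on finitely many segments.

The left side is at least $2\pi q(0)n'$. On the right we use $u\le0$ to discard the nonnegative terms of \eqref{eq:laplacian}. We have $q(0)=\sinh(\tau a)/\tau$ and $\int q=2(\cosh(\tau a)-1)/\tau^2$. Dividing by $2q(0)$ gives
\[
\pi n'\le\tau\coth(\tau a)\int_I\ln\coth\frac{|\ell(x)-c|}{2}\,dx+\frac{\tanh(\tau a/2)}{\tau}\int_I\varphi_c''.
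\]

\emph{Averaging over levels.} Integrate this against $\omega$ and apply Lemma~\ref{lem:omega} with $v=\ell(x)$ for each $x$. Since $\coth y\le1/y+y/3$ and $\tanh y\le y$ for $y>0$,
\[
\pi n'\le\frac{VT}{a}+a\Big(\frac S2+\frac{\tau^2VT}{3}\Big).
\]
Minimizing over $a$ gives $\pi n'\le\sqrt{2VTS}+2\tau VT/\sqrt3$. As $2V=\pi^2/\kappa$, we obtain $n'\le\sqrt{E/\kappa}+V/s$. Insert this in \eqref{eq:ends} and use $\sqrt{sE}\le E^{1/3}$.
\end{proof}

In particular, for each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $G$, $H$ and $I$, with
\begin{equation}\label{eq:windoweps}
N(I)\le(1+\varepsilon)\sqrt{E(I)/\kappa}+C_\varepsilon.
\end{equation}

\section{The construction: interleaved combs}\label{sec:comb}

We build a population of types that are alternately wrong and correct. Each type is rarer than the previous one but more often accepted, so the types take turns leading among the survivors.

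Fix $\lambda>0$ and real nodes $x_0<\dots<x_n$, $n\ge1$, with gaps $t_j=x_j-x_{j-1}$ and midpoints $z_j=(x_{j-1}+x_j)/2$. The \emph{comb} is the probability measure $\sum_jw_j\delta_{\theta_j}$ defined by
\[
\theta_j=\exp\Big(-\lambda\sum_{l>j}\frac1{t_l}\Big),\qquad
\frac{w_j}{w_{j-1}}=\exp\Big(-\frac{\lambda z_j}{t_j}\Big).
\]
Let $\nu_0$ and $\nu_1$ be its parts with even and odd $j$. Put $P_i(x)=\int\theta^x\,d\nu_i$ and $D=\ln(P_1/P_0)$.

\begin{lemma}[Combs alternate]\label{lem:comb}
\leavevmode
\begin{enumerate}\itemsep1pt
\item[(i)] For every $j$, $(-1)^{j+1}D(x_j)\ge\ln\sinh(\lambda/2)$.
\item[(ii)] If $\lambda>\kappa$, there are an integer $m$ and $\eta>0$, depending only on $\lambda$ and $h$, with the following property. If $m\le j\le n-m$ and the gaps $t_{j-m+1},\dots,t_{j+m}$ are within a factor $1+\eta$ of one another, then $(-1)^{j+1}D(x_j)\ge h/2+\eta$.
\item[(iii)] If $x_0\ge0$, then $w_n\ge(1-e^{-\lambda/2})\exp\big(-\lambda\sum_{j=1}^nx_j/t_j\big)$.
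\end{enumerate}
The comb is also defined for infinitely many nodes when $x_0\ge0$ and $\sum_j1/t_j<\infty$, and (i) then still holds.
\end{lemma}

\begin{proof}
Let $T_j(x)=w_j\theta_j^x$, so that $T_l(x)/T_{l-1}(x)=\exp(\lambda(x-z_l)/t_l)$. For $i$ of either sign,
\[
\frac{T_{j+i}(x_j)}{T_j(x_j)}=\exp\Big(-\lambda\sum_l\frac{|z_l-x_j|}{t_l}\Big),
\]
where $l$ runs over the $|i|$ gaps between $x_j$ and $x_{j+i}$. Every summand is at least $1/2$, so the ratio is at most $e^{-\lambda|i|/2}$. These bounds sum to $1/\sinh(\lambda/2)$ over odd $i$, which proves (i).

If the gaps involved are equal, the ratio is exactly $e^{-\lambda i^2/2}$. The bound $e^{-\lambda|i|/2}$ controls all distant terms. Hence, as $m\to\infty$ and $\eta\to0$, uniformly over the configurations in (ii),
\[
(-1)^{j+1}D(x_j)\longrightarrow\ln\frac{\sum_{i\text{ even}}e^{-\lambda i^2/2}}{\sum_{i\text{ odd}}e^{-\lambda i^2/2}}=-\tfrac12\ln\mu^{-1}(\lambda),
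\]
by (F3). The limit exceeds $h/2$ because $\lambda>\mu(e^{-h})$. This proves (ii).

If $x_0\ge0$, then $w_j/w_{j-1}\le e^{-\lambda/2}$. So the weights are summable even for infinitely many nodes, and $w_0\ge1-e^{-\lambda/2}$. Together with $z_j\le x_j$ this gives (iii).
\end{proof}

To turn a comb into a verifier, let $\epsilon_0=\min(1-p_0,\,p_0e^{-c_*})$ and take
\begin{equation}\label{eq:pair}
G=\frac{\epsilon_0}{1-p_0}\,\nu_0+G',\qquad H=\frac{\epsilon_0e^{c_*}}{p_0}\,\nu_1+H',
\end{equation}
where $G'$ and $H'$ put the remaining mass at $0$. Then $\ell_k=c_*+D(k)$ for $k\ge1$. A finite comb has $\theta_n=1$, so
\begin{equation}\label{eq:combyield}
\ln(1/Y_k)\le\ln(1/w_n)+C\qquad\text{for all }k\ge1.
\end{equation}

\begin{remark}[Why the two constants agree]
With equal gaps $t$, the numbers $\ln\theta_j$ form an arithmetic progression with step $\lambda/t$. On the line $\operatorname{Im}z=\pi t/\lambda$, all terms of $A-e^cB$ then have the same phase, for every level $c$. So the inequality $u\le0$ is an equality on that line. In addition, the inequality of Lemma~\ref{lem:omega} is an equality for every $v$ inside the band.
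\end{remark}

\section{The square-root law: what $R$ verdicts leave open}\label{sec:sqrt}

The distribution of $R$ verdicts per labeled instance depends on $G$ and $H$ only through their first $R$ moments, and it identifies those moments \citep[Prop.~5.1]{han2026}. For a law $G_0$ on $[0,1]$ with infinite support, define
\[
\xi_R(G_0)=\min\{\max\supp G:\ G\text{ is a law on }[0,1]\text{ with the same first $R$ moments as }G_0\}.
\]
The minimum exists by weak compactness. It is at least the mean of $G_0$. It is less than $1$, because the Gauss quadrature rules of $G_0$ have their nodes in $(0,1)$. In terms of the verdict correlation $\rho_v=\operatorname{Var}(\alpha)/(\bar\alpha(1-\bar\alpha))$,
\[
\xi_1(G_0)=\bar\alpha,\qquad
\xi_2(G_0)=\frac{\E[\alpha^2]}{\E[\alpha]}=\bar\alpha+\rho_v(1-\bar\alpha).
\]
These values are attained by a point mass and by a law on $\{0,\xi_2\}$, respectively.

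\begin{theorem}[Square-root law]\label{thm:sqrt}
Fix $R\ge1$ and laws $G_0,H_0$ with infinite support. Let $\mathcal M$ be the set of pairs $(G,H)$ whose first $R$ moments agree with those of $(G_0,H_0)$, and let $\xi=\max(\xi_R(G_0),\xi_R(H_0))$. Then, as $K\to\infty$,
\[
\max_{(G,H)\in\mathcal M}N_K=(1+o(1))\sqrt{\frac{K\ln(1/\xi)}{\kappa}}.
\]
For any $b_\alpha,b_\beta>0$, the same holds if $G$ and $H$ must also have no atom at $1$, and densities near $1$ asymptotic to positive multiples of $(1-\theta)^{b_\alpha-1}$ and $(1-\theta)^{b_\beta-1}$.
\end{theorem}

The lower bound needs room to adjust the moments. The following lemma, proved in Appendix~\ref{app:interior}, provides it.

\begin{lemma}[Room below $\xi'$]\label{lem:interior}
If $G_0$ has infinite support and $\xi_R(G_0)<\xi'<1$, then its vector of moments of orders $0,\dots,R$ is interior to the cone of moment vectors of finite positive measures on $[0,\xi']$.
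\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\emph{Upper bound.} Say $\xi=\xi_R(H_0)$, the other case being symmetric, and fix $0<\xi_-<\xi$. The mass $H((\xi_-,1])$ is positive and lower semicontinuous on the weakly compact set of admissible $H$. It therefore has a positive minimum, and $\ln(1/Y_k)\le k\ln(1/\xi_-)+O(1)$ uniformly on $\mathcal M$. Take $k=\lceil K^{1/4}\rceil$. By \eqref{eq:budget},
\[
E([k,K])\le K|\Phi'(k)|\le K\big(\ln(1/\xi_-)+o(1)\big).
\]
Since $N_K\le k+N([k,K])$, Theorem~\ref{thm:window} gives the upper bound with $\xi_-$ in place of $\xi$. Let $\xi_-\uparrow\xi$.

\emph{Lower bound.} Fix $\xi<\xi'<\xi''<1$ and $\lambda>\kappa$, and take $m,\eta$ from Lemma~\ref{lem:comb}(ii). Use the comb with
\[
t=\Big\lceil\sqrt{\lambda K/\ln(1/\xi'')}\Big\rceil,\qquad n=\lfloor K/t\rfloor,\qquad x_j=jt.
\]
It is supported in $[\xi'',1]$, because $\theta_0\ge e^{-\lambda K/t^2}\ge\xi''$.

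To impose the tail conditions, move the atom at $1$ slightly to the left. Then replace a small fraction of each $\nu_i$ by a density on $[\xi'',1]$ with the required power law. Only finitely many depths are involved, so a small enough change keeps $(-1)^{j+1}D(x_j)\ge(h+\eta)/2$ for $m\le j\le n-m$.

Form $G$ and $H$ as in \eqref{eq:pair}, but with a smaller $\epsilon_0$, and choose $G',H'$ on $[0,\xi']$ so that the moments of orders $0,\dots,R$ are those of $G_0,H_0$. All moments of $\nu_0$ and $\nu_1$ lie in $[0,1]$. So Lemma~\ref{lem:interior} makes this possible with an $\epsilon_0>0$ that does not depend on $K$.

Let $x=x_j$ with $j$ odd and $m\le j\le n-m$. Then $P_1(x)\ge(P_0(x)+P_1(x))/2\ge(\xi'')^x/2$, while $G'$ contributes at most $(\xi')^x$ to $B(x)$. Hence, for large $K$,
\[
\frac{B(x)}{A(x)}\le e^{-c_*}\Big(e^{-(h+\eta)/2}+\frac2{\epsilon_0}\Big(\frac{\xi'}{\xi''}\Big)^{t}\Big)\le e^{-c_+}.
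\]
So $x_j$ is high. The symmetric estimate shows that $x_j$ is low for even $j$ in the same range. Thus $N_K\ge n-2m\sim\sqrt{K\ln(1/\xi'')/\lambda}$. Let $\xi''\downarrow\xi$ and $\lambda\downarrow\kappa$.
\end{proof}

\paragraph{Numerical example.}
The two-sided example of \citet{han2026} has $G_0=\mathrm{Beta}(0.7,1.63)$ and $H_0=\mathrm{Beta}(8,4)$, and its reliability has a single peak. At $R=2$ we get $\xi=\max(1.7/3.33,\,9/13)=9/13$. Table~\ref{tab:kappa} shows how many reversals a verifier can have with the same means, correlations and tail exponents. Widening the band from $49$--$51\%$ to $1$--$99\%$ reduces the count only by a factor of about three.

\begin{table}[t]
\centering
\caption{The constant $\kappa$ and the limit in Theorem~\ref{thm:sqrt} for $\xi=9/13$.}
\label{tab:kappa}
\begin{tabular}{c rr c}
\toprule
$[r_-,r_+]$ & $h$ & $\kappa$ & $\lim_{K}\max N_K/\sqrt K$\\
\midrule
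$[0.49,0.51]$ & 0.08 & 1.07 & 0.59\\
$[0.40,0.60]$ & 0.81 & 2.14 & 0.41\\
$[0.25,0.75]$ & 2.20 & 3.58 & 0.32\\
$[0.10,0.90]$ & 4.39 & 5.78 & 0.25\\
$[0.01,0.99]$ & 9.19 & 10.58 & 0.19\\
\bottomrule
\end{tabular}
\end{table}

\section{Schedules and their price in yield}\label{sec:yield}

We now drop the moment constraints and ask where reversals can be placed and what they cost. The cost has a direct meaning: a harness that draws fresh candidates until one passes needs $1/Y_K$ of them on average.

\begin{theorem}[Realizable schedules]\label{thm:schedule}
Let $\lambda_0$ solve $\sinh(\lambda_0/2)=e^{h/2}$.
\begin{enumerate}\itemsep1pt
\item[(i)] For positive integers $k_0<\dots<k_n$ with $n\ge1$, put $\Pi=\sum_{j=1}^nk_j/t_j$. Every pair $(G,H)$ for which these depths form a chain has $\ln(1/Y_{k_n})\ge\gamma\Pi-C$. Some such pair has $\ln(1/Y_k)\le\lambda_0\Pi+C$ at every depth $k$.
\item[(ii)] An infinite sequence of positive integers $k_0<k_1<\cdots$ is alternately high and low for some pair $(G,H)$ if and only if $\sum_j1/(k_j-k_{j-1})<\infty$.
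\end{enumerate}
\end{theorem}

\begin{proof}
Use the slopes $d_j$ of Lemma~\ref{lem:crude} and set $d_{n+1}=0$. By convexity and summation by parts,
\[
\Phi(0+)-\Phi(k_n)\ge d_1k_0+\sum_{j=1}^nd_jt_j=\sum_{j=1}^n(d_j-d_{j+1})k_j\ge\gamma\Pi.
\]
With \eqref{eq:budget} this is the lower bound in (i). The same lemma gives $d_1\ge\gamma\sum_{j\le n}1/t_j$ for every $n$, which is necessity in (ii). For both constructions take the comb with $x_j=k_j$ and $\lambda=\lambda_0$. It alternates by Lemma~\ref{lem:comb}(i). In the finite case, Lemma~\ref{lem:comb}(iii) and \eqref{eq:combyield} bound its yield.
\end{proof}

For example, reliability can alternate between $1\%$ and $99\%$ along the cubes. It cannot alternate even between $49\%$ and $51\%$ along the squares.

\begin{corollary}[Fixed verifiers and polynomial yield]\label{cor:poly}
Every fixed pair has $N_K=o(\sqrt K)$, and some fixed pair has $N_K=\Omega(\sqrt K/\ln K)$. For each $b>0$, the largest $N_K$ among pairs with $Y_K\ge K^{-b}$ is $\Theta(\ln K)$.
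\end{corollary}

\begin{proof}
For fixed $k$, Lemma~\ref{lem:crude} gives $N_K\le k+1+(K\int_k^\infty\Phi''/\gamma)^{1/2}$, and the integral tends to $0$ as $k\to\infty$. The second claim is Theorem~\ref{thm:schedule}(ii) with gaps $t_j=\lceil j\ln^2(j+1)\rceil$. For the last claim, the upper bound follows from Theorem~\ref{thm:schedule}(i), since $\Pi\ge n$ and $Y_{k_n}\ge Y_K$. For the lower bound take $k_j=2^j$, so that $\Pi=2n$, with $n$ a small multiple of $\ln K$.
\end{proof}

When the schedule may be chosen freely, the price is again governed by $\kappa$. Let $L(n,K)$ be the infimum of $\ln(1/Y_K)$ over all pairs with $N_K\ge n$.

\begin{theorem}[Sharp price]\label{thm:price}
As $K\to\infty$:
\begin{enumerate}\itemsep1pt
\item[(i)] if $n/\ln K\to\infty$ and $n/K\to0$, then $L(n,K)=(\kappa+o(1))\,n^2/\ln(K/n)$;
\item[(ii)] reversing at every gate costs $L(K-1,K)=(\kappa+o(1))\,K^2/2$.
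\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. In (i), geometrically spaced depths are asymptotically the cheapest.

\section{Related work}\label{sec:related}

\paragraph{Verifier cascades.}
The model, formula \eqref{eq:han} and the concavity behind Lemma~\ref{lem:crude} are taken from \citet{han2026}, who extends the independent-gate theory of \citet{aksu2026}. Our results are consistent with the trichotomy and the Beta crossover proved there. They show that the tail hypotheses give no uniform bound on the number of crossovers, and that without those hypotheses reliability need not converge.

\paragraph{Voting and pass@$k$.}
Majority-vote accuracy can be nonmonotone in the number of calls \citep{chen2024}. The closest result to ours is that of \citet{liu2026voting}, who constructs a voting curve with infinitely many turns from atoms of alternating type that dominate in succession. Our combs use the same principle. That paper also shows that every voting curve has total variation at most $1/2$, so it crosses a fixed band only boundedly often. Cascades behave differently because they condition on survival.

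For pass@$k$, \citet{yang2026} and \citet{liu2026price} bound the crossings of two curves by sign changes in the underlying laws, using variation diminishing \citep{karlin1968}. Such bounds require knowledge of those laws. Since $1-\text{pass@}k$ is a moment sequence, Theorem~\ref{thm:sqrt} with $p_0=1/2$ also gives the sharp number of times two models can exchange a fixed multiplicative lead in failure rate, given only finitely many moments. \citet{singh2026} compute what finitely many moments imply at a single larger $k$.

\paragraph{Selection and exponential sums.}
Crossovers caused by selection in mixed populations are familiar in demography \citep{vaupel1985}. Differences of log-sum-exp functions are universal approximators \citep{calafiore2020}, so some flexibility in \eqref{eq:han} is to be expected. Building a positive series from terms that dominate in turn is a classical device \citep{erdoskovari1956}. Gaussian weights on a geometric progression appear in the lognormal moment problem \citep{leipnik1981}.

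\paragraph{Zero counting and capacity.}
Square-root bounds on real zeros obtained from growth in the complex plane go back to Schur and to \citet{erdosturan1950}; see also \citet{bek1999}. The kernel $\ln\coth(|v|/2)$ and its integral $\pi^2/2$ underlie the lower bound of \citet{newman1964} for rational approximation. Bounding rational functions through condenser capacity is the method of \citet{gonchar1969} for Zolotarev's problems. Theorem~\ref{thm:window} draws on these ideas. It applies to ratios of arbitrary positive Laplace transforms, which have no degree, and it uses the curvature $E(I)$ instead. We do not know of an earlier sharp bound on band crossings for such ratios.

\section{Limitations and outlook}\label{sec:limits}

(1) These are worst-case results within Assumption~\ref{ass:model}. We do not claim that deployed verifiers resemble combs. By Theorem~\ref{thm:price}, order $\sqrt K$ reversals force a yield of at most $\exp(-\Omega(K/\ln K))$. (2) The maximizing pair in Theorem~\ref{thm:sqrt} depends on $K$, and Corollary~\ref{cor:poly} shows that it must. (3) We have not found the sharp price when $n\asymp\ln K$, where neighboring gaps are no longer nearly equal. Nor have we found it when $n/K$ tends to a constant in $(0,1)$, where integrality of the depths matters. In these ranges Theorem~\ref{thm:schedule} gives the price of each schedule up to constants. (4) The exponent $1/3$ in the error term of Theorem~\ref{thm:window} has not been optimized.

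\appendix

\section{Deferred proofs}

\subsection{Lemma~\ref{lem:interior} (room below $\xi'$)}\label{app:interior}
\begin{proof}
Let $G_*$ attain $\xi_R(G_0)$. It is supported in $[0,\xi')$, so the moment vector lies in the cone. Suppose it is not interior. A supporting hyperplane then gives a nonzero polynomial $P$ of degree at most $R$ with $P\ge0$ on $[0,\xi']$ and $\int P\,dG_*=0$. Thus $G_*$ is supported on zeros of $P$. Each nonzero support point lies in $(0,\xi')$, so it is at least a double zero.

Let $Q(\theta)$ be the product of $(\theta-y)^2$ over the nonzero support points $y$, times $\theta$ if $0$ is a support point. Then $Q$ divides $P$, so $\deg Q\le R$ and $\int Q\,dG_0=\int Q\,dG_*=0$. But $Q\ge0$ on $[0,1]$ and has finitely many zeros. This contradicts the infinite support of $G_0$.
\end{proof}

\subsection{Theorem~\ref{thm:price} (sharp price)}\label{app:price}
\begin{proof}
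In the lower bounds, fix $\varepsilon\in(0,1)$ and an admissible pair, and write $L=\ln(1/Y_K)$. In the upper bounds, fix $\lambda>\kappa$ and take $m$ from Lemma~\ref{lem:comb}(ii). The theorem follows on letting $\varepsilon\downarrow0$ and $\lambda\downarrow\kappa$ after $K\to\infty$.

\emph{(i), lower bound.} Put $M=\ln(K/n)$, so that $M\to\infty$ and $M=o(n)$. Cut $[\varepsilon n,K]$ into intervals $I_i$ of the form $[x,(1+\varepsilon)x]$, shortening the last. Their number is $W=(1+o(1))M/\ln(1+\varepsilon)=o(n)$. Each satisfies $E(I_i)\le\varepsilon\int_{I_i}x\Phi''(x)\,dx$, so $\sum_iE(I_i)\le\varepsilon(L+C)$ by \eqref{eq:budget}. Depths are integers, so $N([1,\varepsilon n])\le\varepsilon n$. Now \eqref{eq:cut}, \eqref{eq:windoweps} and the Cauchy--Schwarz inequality give
\[
(1-\varepsilon)n\le(1+\varepsilon)\sqrt{W\varepsilon(L+C)/\kappa}+(C_\varepsilon+1)W.
\]
Since $n^2/M\to\infty$, it follows that
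\[
L\ge(1-o(1))\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\,\frac{\ln(1+\varepsilon)}{\varepsilon}\cdot\frac{\kappa n^2}{M}.
\]

\emph{(i), upper bound.} Let $n'=n+2m$ and take the comb with nodes $x_j=\lfloor ne^{jM/n'}\rfloor$ for $0\le j\le n'$. They lie in $[n,K]$. Before rounding, the gaps are at least $nM/n'\to\infty$, and consecutive gaps have ratio $e^{M/n'}\to1$. Hence $t_j\sim x_jM/n$ and $t_{j+1}/t_j\to1$, uniformly in $j$. For large $K$, Lemma~\ref{lem:comb}(ii) applies to all $m\le j\le m+n$, so $N_K\ge n$. By Lemma~\ref{lem:comb}(iii) and \eqref{eq:combyield},
\[
\ln(1/Y_K)\le\lambda\sum_{j=1}^{n'}\frac{x_j}{t_j}+O(1)=(\lambda+o(1))\frac{n^2}{M}.
\]

\emph{(ii), lower bound.} Fix a large integer $T$. Each interval $I_j=[jT,(j+1)T]$ with $1\le j<\lfloor K/T\rfloor$ contains $T$ reversals. If $T$ is large enough in terms of $\varepsilon$, Theorem~\ref{thm:window} gives $\int_{I_j}\Phi''\ge(1-\varepsilon)\kappa T$. By \eqref{eq:budget},
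\[
L+C\ge\sum_jjT\cdot(1-\varepsilon)\kappa T=(1-\varepsilon-o(1))\,\kappa K^2/2.
\]

\emph{(ii), upper bound.} Take the comb with nodes $x_j=j-m$ for $0\le j\le K+2m$. By Lemma~\ref{lem:comb}(ii), the depths $1,\dots,K$ form a chain. Here $w_j$ is proportional to $e^{-\lambda x_j^2/2}$, so the last weight is at least $e^{-\lambda(K+m)^2/2}\big/\sum_{i\in\mathbb Z}e^{-\lambda i^2/2}$. By \eqref{eq:combyield}, $\ln(1/Y_K)\le(\lambda+o(1))K^2/2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aksu(2026)]{aksu2026}
H.~Aksu. Odds Law: The decomposition algebra on how intelligence organizes itself to solve difficult problems reliably. arXiv:2606.15712, 2026.

\bibitem[Anderson et~al.(1997)]{avv1997}
G.~D. Anderson, M.~K. Vamanamurthy, and M.~Vuorinen. \emph{Conformal Invariants, Inequalities, and Quasiconformal Maps}. Wiley, 1997.

\bibitem[Borwein et~al.(1999)]{bek1999}
P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79:22--46, 1999.

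\bibitem[Calafiore et~al.(2020)]{calafiore2020}
G.~C. Calafiore, S.~Gaubert, and C.~Possieri. A universal approximation result for difference of log-sum-exp neural networks. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 31, 2020.

\bibitem[Chen et~al.(2024)]{chen2024}
L.~Chen, J.~Q. Davis, B.~Hanin, P.~Bailis, I.~Stoica, M.~Zaharia, and J.~Zou. Are more LLM calls all you need? Towards scaling laws of compound inference systems. arXiv:2403.02419, 2024.

\bibitem[Erd\H{o}s and K\H{o}v\'ari(1956)]{erdoskovari1956}
P.~Erd\H{o}s and T.~K\H{o}v\'ari. On the maximum modulus of entire functions. \emph{Acta Math. Acad. Sci. Hungar.}, 7, 1956.

\bibitem[Erd\H{o}s and Tur\'an(1950)]{erdosturan1950}
P.~Erd\H{o}s and P.~Tur\'an. On the distribution of roots of polynomials. \emph{Ann. of Math.}, 51:105--119, 1950.

\bibitem[Gonchar(1969)]{gonchar1969}
A.~A. Gonchar. Zolotarev problems connected with rational functions. \emph{Math. USSR-Sb.}, 7:623--635, 1969.

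\bibitem[Han(2026)]{han2026}
J.~Han. Partially correlated verifier cascades in LLM harnesses: Concave log-odds, polynomial reliability, and blind-spot ceilings. arXiv:2607.13918, 2026.

\bibitem[Karlin(1968)]{karlin1968}
S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem[Leipnik(1981)]{leipnik1981}
R.~Leipnik. The lognormal distribution and strong non-uniqueness of the moment problem. \emph{Theory Probab. Appl.}, 26, 1981.

\bibitem[Yi Liu(2026)]{liu2026voting}
Yi Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592, 2026.

\bibitem[Yinuo Liu(2026)]{liu2026price}
Yinuo Liu. There is no free lunch in RLVR: Every pass@1 gain has a pass@$k$ price. arXiv:2610.39295, 2026.

\bibitem[Newman(1964)]{newman1964}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

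\bibitem[Singh and Singh(2026)]{singh2026}
P.~Singh and P.~Singh. What fixed-rollout pass@$k$ evaluations can identify. arXiv:2609.09245, 2026.

\bibitem[Vaupel and Yashin(1985)]{vaupel1985}
J.~W. Vaupel and A.~I. Yashin. Heterogeneity's ruses: Some surprising effects of selection on population dynamics. \emph{Amer. Statist.}, 39:176--185, 1985.

\bibitem[Whittaker and Watson(1927)]{ww1927}
E.~T. Whittaker and G.~N. Watson. \emph{A Course of Modern Analysis}, 4th ed. Cambridge University Press, 1927.

\bibitem[Yang(2026)]{yang2026}
C.~Yang. When pass@$k$ crossovers are real -- and why: Paired inference and the Markov kernel of RLVR. arXiv:2609.22547, 2026.

\end{thebibliography}

\end{document}
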